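\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{step}{Step}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jb}{{\bar\jmath}}

\title{\bf Learning Heterogeneous Separable Effects Without Hazard Models:\\
All Together or Not at All}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With competing risks, heterogeneous total effects can be learned without modeling the event
hazards, provided the treatment and censoring mechanisms are known. Existing guarantees for
separable effects instead require at least one correct cause-specific hazard. We show that this
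requirement disappears when the direct and indirect effect curves of both causes are learned
jointly. The four curves solve an equation that is linear in the outcome distribution. From it we
obtain a new censoring unbiased transformation, and an oracle inequality for an arbitrary library
of learners whose only nuisance remainder is the one already present for total effects. We then
prove an exact dichotomy. If all four curves are $\gamma$-smooth in $d$ covariates, the minimax
rate for any separable effect is $n^{-\gamma/(2\gamma+d)}$, with no smoothness assumed of the
hazards. If smoothness is assumed only of a proper subspace of contrasts that contains the target,
no uniformly consistent estimator exists, even in an uncensored randomized trial. Finally, an
omitted common cause of the competing events can bias separable effects only by modifying them. We
bound the bias by the amount of modification times the cumulative hazard, a factor of optimal order.
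\end{abstract}

\noindent{\it Keywords:} Censoring unbiased transformation; competing risks; double robustness;
minimax rate; oracle inequality; separable effects

\section{Introduction}

Learners of heterogeneous treatment effects (HTEs) are attractive largely because an effect may be
much simpler than the outcome distribution. In a randomized trial, a smooth effect on a continuous
outcome can be estimated at the regression rate however irregular the baseline prognosis is
(Kennedy, 2023). Xu et al.\ (2024) bring these learners to competing risks data through censoring
unbiased transformations (CUTs). They treat total effects as well as the separable direct and
indirect effects of Stensrud et al.\ (2022).

Their Theorem 1 contains an asymmetry. The augmented CUT for a total effect is valid if the
censoring distribution is correct, whatever event hazards are plugged in. The CUTs for separable
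effects need both cause-specific hazards. The efficient influence function of Martinussen and
Stensrud (2023) is more robust, but it still needs one of the two hazards, even in a trial without
censoring. The reason is that a separable effect combines hazards from different arms, so it is a
nonlinear function of the outcome distribution. This raises a basic question: \emph{is simplicity of
the separable effects ever enough to learn them, with nothing assumed about the hazards?}

We show that it is, and we determine which effects must be simple. Let $\iota_j(t,x)$ and
$\delta_j(t,x)$ be the indirect and direct effects on the cumulative incidence of cause
$j\in\{1,2\}$, and let $\jb=3-j$. Our starting point is that, in a suitable arm $a_j$, the event
time $T$ and cause $J$ satisfy
\begin{equation}\label{eq:moment}
E\big[\iota_j(t\wedge T,X)+I(T\le t,J=j)\{\iota_j(T,X)+\delta_\jb(T,X)\}\ \big|\ A=a_j,X\big]=0
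\quad\text{for all }t .
\end{equation}
No hazard appears here. Together with the two equations for the total effects, \eqref{eq:moment}
determines all four curves. We draw four consequences.
\begin{enumerate}
\item There is a CUT for separable effects that is valid if the hazards are correct, or if the
censoring distribution and a pilot for the effects are correct (Theorem~\ref{thm:cut}).
\item The pilot can be selected from any library without hazard models. The selector obeys an oracle
inequality, uniformly over follow-up time (Theorem~\ref{thm:oracle}).
\item Smoothness of all four curves gives the regression rate. Smoothness of any smaller linear
family of contrasts does not even give uniform consistency, for any separable effect in that family
(Theorems~\ref{thm:local} and~\ref{thm:dichotomy}).
\item The bias from omitting a common cause of the two events is at most $9\varepsilon L$, where
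$\varepsilon$ is the effect modification by the omitted variable and $L$ is the total cumulative
hazard. The factor $L$ cannot be improved in order (Theorem~\ref{thm:omitted}).
\end{enumerate}

Related learners for mediation-type effects, such as those of Rubinstein et al.\ (2023), rely on
estimates of the outcome or mediator distributions. Curth and van der Schaar (2023) study
hazard-based learners of separable HTEs. We know of no earlier guarantee for separable effects that
allows both hazards to be unrestricted and misspecified. Several of our tools have precedents.
Estimating equations that involve effects but no baseline model are the idea behind g-estimation
(Robins, 1994). Selection by pairwise comparisons is used by Baraud et al.\ (2017), and for Bellman
equations by Xie and Jiang (2021) and van der Laan et al.\ (2026). The last of these also builds
test functions from differences of candidates. The new ingredient in our selector is a test
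function, based on first passage times, that works for all hazards at once. Sensitivity analyses
for unmeasured common causes have been parameterized by selection bias functions (Stensrud et al.,
2021) or by strengths of association (Ding and VanderWeele, 2016). Ours is parameterized by effect
modification, whose absence is an identifying condition in the instrumental variable setting of
Wang and Tchetgen Tchetgen (2018).

Section 2 defines the estimands. Section 3 derives the linear equation, the CUT and the learning
algorithm. Section 4 gives the oracle inequality and the minimax dichotomy. Section 5 applies the
equation to omitted covariates, and Section 6 concludes. Proofs are in the Supplementary Material.

\section{Notation and Estimands}

\subsection{Notation}

We observe independent copies of $O=(X,A,\widetilde T,\widetilde J)$. Here $A\in\{0,1\}$ is the
treatment, $C$ is the censoring time, $\widetilde T=T\wedge C$ and $\widetilde J=J\,I(T\le C)$.
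Follow-up stops at a fixed time $\tau$. Write $\pi(a\mid x)$ for the propensity score,
$G(t\mid a,x)$ for the censoring survival function, and
\[
F_j^a(t\mid x)=P(T\le t,J=j\mid A=a,X=x),\qquad S^a=1-F_1^a-F_2^a,\qquad
\dd\Lambda_j^a=\dd F_j^a/S^a .
\]
We often suppress $x$. The empirical mean of $n$ observations is $P_n$.

An \emph{array} $H=(H_j^a)$ consists of four right-continuous functions of bounded variation on
$[0,\tau]$ that vanish at $0$. We put $H_+^a=H_1^a+H_2^a$. Fix $c\in(0,1/2]$. An array is
\emph{proper} if its entries are continuous and nondecreasing and $1-H_+^a(\tau)\ge c$ for both $a$.
For vectors, $|\cdot|$ is the maximum norm. For vector functions of time, $|\cdot|_\infty$ is the
supremum norm and $|\cdot|_\TV$ is the largest total variation of a coordinate. For functions of
$(t,x)$ we use
\[
\|e\|^2=E\,|e(\cdot,X)|_\infty^2 .
\]
Fix $B\ge2$. The symbol $\lesssim$ hides constants depending only on $c$ and $B$, and on $d$ and
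$\gamma$ where these appear.

\subsection{Estimands of interest}

Consider the modified treatment, denoted by $*$, that acts on cause 1 as arm $a_1=1$ does and on
cause 2 as arm $a_2=0$ does. With $\Lambda_j=\Lambda_j^{a_j}$, put
\[
S^*=e^{-\Lambda_1-\Lambda_2},\qquad F_j^*(t)=\int_0^tS^*\dd\Lambda_j .
\]
The total, separable indirect and separable direct effects are
\[
\psi_j=F_j^1-F_j^0,\qquad \iota_1=F_1^1-F_1^*,\quad \iota_2=F_2^*-F_2^0,\qquad
\delta_j=\psi_j-\iota_j .
\]
We collect them in the map
\[
\Theta(F)=(\psi_1,\psi_2,\iota_1,\iota_2),\qquad \theta_0(\cdot,x)=\Theta\{F(\cdot\mid x)\}.
\]
Each effect is a contrast $\ell^\top\theta_0$ with $\ell\in\R^4$. We call a contrast
\emph{separable} if $(\ell_3,\ell_4)\ne0$, that is, if it is not a combination of total effects.
The other decomposition of the total effect is obtained by relabeling the arms. Effects on
restricted mean time lost are time integrals of these curves, so our upper bounds cover them too.

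A \emph{curve} is a continuous function $e:[0,\tau]\to\R^4$ with $e(0)=0$ and $|e|_\TV\le B$. A
\emph{candidate} is a measurable assignment of a curve to each $x$. For proper $F$, $\Theta(F)$ is
a curve.

\subsection{Identification}

The following assumptions hold throughout.

\begin{assumption}[Causal conditions]\label{as:causal}
Consistency, ignorability of treatment, independent censoring and the dismissible component
conditions hold given $X$, as in Assumptions 5--8 of Xu et al.\ (2024).
\end{assumption}

\begin{assumption}[Positivity and continuity]\label{as:pos}
For every $x$ and $a$, the array $F(\cdot\mid x)$ is proper, $\pi(a\mid x)\ge c$, and
$G(\cdot\mid a,x)$ is continuous with $G(\tau\mid a,x)\ge c$.
\end{assumption}

Under these conditions $F_j^*$ is the counterfactual cumulative incidence under the modified
treatment (Martinussen and Stensrud, 2023). Our proofs use only independent censoring and
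Assumption~\ref{as:pos}. Hazard rates need not be bounded or even exist, and $F$ need only be
measurable in $x$.

\section{Censoring unbiased learning of separable effects}

\subsection{A linear equation for the effects}

For $e\in\R^4$ put $g_j(e)=e_{2+j}-e_{2+\jb}+e_\jb$. At $e=\Theta(F)$ this is $\iota_j+\delta_\jb$,
so that $g_1=S^*-S^1$ and $g_2=S^0-S^*$. Since the modified treatment and arm $a_j$ share the hazard
$\Lambda_j$,
\begin{equation}\label{eq:ode}
\dd\iota_j=-g_j\dd\Lambda_j,\qquad\text{equivalently}\qquad
S^{a_j}\dd\iota_j+g_j\dd F_j^{a_j}=0 .
\end{equation}
Integrating the second form gives \eqref{eq:moment}. To use it with censored data, define for any
array $H$ and any c\`adl\`ag $e:[0,\tau]\to\R^4$, for $j=1,2$,
\begin{align*}
(\D_He)_j(t)&=e_j(t),\\
(\D_He)_{2+j}(t)&=\{1-H_+^{a_j}(t)\}e_{2+j}(t)+\int_0^te_{2+j}(s-)\dd H_+^{a_j}(s)
+\int_0^tg_j\{e(s-)\}\dd H_j^{a_j}(s),
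\end{align*}
and the residual
\[
R(H,e)=\D_He-(H_1^1-H_1^0,\ H_2^1-H_2^0,\ 0,\ 0).
\]
The residual is affine in $e$ for fixed $H$, and affine in $H$ for fixed $e$.

\begin{lemma}\label{lem:linear}
Let $F$ be proper and let $H,H'$ be arrays.

(i) $R\{F,\Theta(F)\}=0$. Hence $R(F,e)=\D_F\{e-\Theta(F)\}$ for every $e$.

(ii) $\D_F$ is invertible on c\`adl\`ag functions, and $|\D_F^{-1}f|_\infty\lesssim|f|_\infty$.

(iii) $|(\D_H-\D_{H'})e|_\infty\le7|H-H'|_\TV|e|_\infty$. If $e$ is a curve, then also
\[
|R(H,e)-R(H',e)|_\infty\le8B|H-H'|_\infty .
\]
\end{lemma}

\subsection{Censoring unbiased transformations}

Let $(\widehat F,\widehat G,\widehat\pi)$ be working versions of $(F,G,\pi)$ that satisfy
Assumption~\ref{as:pos}. They may be wrong, and $\widehat F=0$ is allowed. We regard them as fixed,
as they are after conditioning on a separate training sample. The usual augmented CUT and its
propensity-weighted version are the random arrays
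\begin{align*}
Y_j^a(t)&=\frac{I(\widetilde T\le t,\widetilde J=j)}{\widehat G(\widetilde T\mid a)}
+\int_0^{t\wedge\widetilde T}\frac{\widehat F_j^a(t)-\widehat F_j^a(u)}
{\widehat S^a(u)\,\widehat G(u\mid a)}\dd\widehat M^C(u\mid a),\\
\phi_j^a(t)&=\widehat F_j^a(t)+\frac{I(A=a)}{\widehat\pi(a)}\{Y_j^a(t)-\widehat F_j^a(t)\},
\end{align*}
where $\widehat M^C(u\mid a)=I(\widetilde T\le u,\widetilde J=0)+\log\widehat G(u\wedge\widetilde T\mid a)$.
The ratio $\{\widehat F_j^a(t)-\widehat F_j^a(u)\}/\widehat S^a(u)$ is nondecreasing in $t\ge u$ with
values in $[0,1]$. Hence $|Y|_\TV\le3/c$ and $|\phi|_\TV\lesssim1$.

Write $\bar Y^a=E(Y^a\mid A=a,X)$ and $\bar\phi=E(\phi\mid X)$, and define
\[
r_C(X)=|\bar Y-F|_\infty,\qquad r(X)=|\bar\phi-F|_\infty .
\]
These are the biases met in learning \emph{total} effects, and they are doubly robust. We have
$r_C=0$ if $\widehat G=G$ or $\widehat F=F$ (Rubin and van der Laan, 2007; Xu et al., 2024,
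Theorem 1(ii)). Consequently $r=0$ if $(\widehat G,\widehat\pi)=(G,\pi)$ or $\widehat F=F$.

Split the residual by arm as $R=R^1-R^0$, where
\[
R^1(H,e)=\big(e_1-H_1^1,\ e_2-H_2^1,\ (\D_He)_3,\ 0\big),\qquad
R^0(H,e)=-\big(H_1^0,\ H_2^0,\ 0,\ (\D_He)_4\big).
\]
Note that $R^a$ involves only the entries $H_1^a$ and $H_2^a$.

\begin{theorem}[A CUT for separable effects]\label{thm:cut}
For a candidate $\widetilde\theta$, called the pilot, define
\[
Z=A\,\widetilde\theta-\D_{\widehat F}^{-1}R^A(Y,\widetilde\theta),\qquad
\mathrm{Bias}=E(Z\mid A=1,X)-E(Z\mid A=0,X)-\theta_0 .
\]
Then, almost surely,
\[
|\mathrm{Bias}|_\infty\lesssim|\widehat F-F|_\TV\,|\widetilde\theta-\theta_0|_\infty+r_C .
\]
In particular, the bias is zero if $\widehat F=F$. It is also zero if $\widehat G=G$ and
$\widetilde\theta=\theta_0$, even when every working event hazard is wrong.
\end{theorem}

\begin{remark}[Comparison with the influence function]
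The variable $\ell^\top Z(t)$ is a bounded outcome that does not involve the propensity score, so
it can be given to any HTE learner. Differentiating $R\{F,\Theta(F)\}=0$ shows that the pilot
$\widetilde\theta=\Theta(\widehat F)$ yields the usual first-order correction, whose bias is
quadratic in the hazard error. Theorem~\ref{thm:cut} replaces one of the two hazard errors by the
error of a freely chosen pilot.
\end{remark}

\subsection{Learning algorithm}

Theorem~\ref{thm:cut} is useful only if a good pilot can be found without the hazards. This is the
role of Step 3 below.

\begin{step}
Split the data into three parts.
\end{step}
\begin{step}
On the first part, fit $(\widehat F,\widehat G,\widehat\pi)$ and construct candidates
$\theta_1,\dots,\theta_M$ by any methods. The library may contain $\Theta(\widehat F)$, the zero
effect, or a grid over a model for the effects.
\end{step}
\begin{step}
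On the second part, of size $n$, select $\theta_{\widehat v}$ by rule \eqref{eq:selector} below.
\end{step}
\begin{step}
Report $\theta_{\widehat v}$. To refine a single contrast, compute $Z$ on the third part with pilot
$\theta_{\widehat v}$ and apply an HTE learner to $\ell^\top Z(t)$.
\end{step}

\section{Oracle properties and minimax rates}

\subsection{Definitions}

The squared residual is not a suitable validation loss, because its conditional variance depends on
the candidate. We compare candidates in pairs instead.

Let $m=\lceil17/c\rceil$, and let $e:[0,\tau]\to\R^4$ be continuous and nonzero with $e(0)=0$. For
$k=0,\dots,m-1$, let $t_k$ be the first time at which $|e(t)|=2^{-k}|e|_\infty$. Let $i_k$ be the
first coordinate whose absolute value attains this level at $t_k$. Define the linear functional
\[
W_ef=\sum_{k=0}^{m-1}2^k\,\mathrm{sign}\{e_{i_k}(t_k)\}\,f_{i_k}(t_k),
\]
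and put $W_0=0$. Then $W_{-e}=-W_e$ and $|W_ef|\le2^m|f|_\infty$. For two candidates, let
$e=\theta_v(\cdot,X)-\theta_w(\cdot,X)$ and set
\begin{equation}\label{eq:selector}
U_{vw}(O)=|e|_\infty\,W_e\,R\Big(\phi,\frac{\theta_v+\theta_w}{2}\Big),\qquad
\widehat v\in\arg\min_v\max_wP_nU_{vw}.
\end{equation}

For smoothness classes we use a local polynomial estimator. Suppose that $X\in[0,1]^d$ has a density
between $c$ and $1/c$, and fix an interior point $x_0$. A function is \emph{$\gamma$-smooth with
radius $B$} if it and its partial derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $B$,
and those of the highest order are H\"older with exponent $\gamma-\lceil\gamma\rceil+1$ and constant
$B$. Let $N_h=x_0+h[-1,1]^d\subset[0,1]^d$ and $K_h=h^{-d}I(X\in N_h)$. Let $b(x)$ be the vector of
monomials in $(x-x_0)/h$ of degree less than $\gamma$. Solve
\begin{equation}\label{eq:local}
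P_n\big[K_h\,R\{\phi,\beta\,b(X)\}(t)\,b(X)^\top\big]=0,\qquad0\le t\le\tau,
\end{equation}
for the matrix function $\beta(t)$, which has four rows. This is a linear Volterra equation. Its
leading coefficients are the Gram matrices
\begin{equation}\label{eq:gram}
P_n(K_hbb^\top)\qquad\text{and}\qquad P_n[K_h\{1-\phi_+^a(t)\}bb^\top],\quad a=0,1 .
\end{equation}
When these are positive definite uniformly in $t$, there is a unique solution $\widehat\beta$, and
we let $\widehat\theta_h(t)$ be $\widehat\beta(t)b(x_0)$ with its coordinates clipped to $[-1,1]$.
Otherwise we put $\widehat\theta_h=0$.

\subsection{Results}

The functional $W_e$ does not depend on $F$, yet it detects the error $e$ under every $F$.

\begin{lemma}\label{lem:witness}
For every proper $F$ and every continuous $e$ with $e(0)=0$, we have $W_e\D_Fe\ge|e|_\infty$.
\end{lemma}

\begin{theorem}[Oracle inequality without hazard models]\label{thm:oracle}
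For any fixed candidates $\theta_1,\dots,\theta_M$,
\[
E\|\theta_{\widehat v}-\theta_0\|^2\lesssim\min_v\|\theta_v-\theta_0\|^2+\frac{\log(2M)}{n}+E\,r(X)^2 .
\]
\end{theorem}

The last term vanishes when treatment and censoring are correctly modeled. The theorem also covers
convex ensembles of $v^*$ base candidates. Placing the weights on a grid of mesh $1/n$ gives the
same bound relative to the best ensemble, with $v^*\log(2n)$ in place of $\log(2M)$.

\begin{corollary}\label{cor:bias}
Suppose $(\widehat G,\widehat\pi)=(G,\pi)$ and put $\rho=\sup_x|\widehat F-F|_\TV\le2$. With the pilot
$\theta_{\widehat v}$, the CUT of Theorem~\ref{thm:cut} satisfies
\[
E\|\mathrm{Bias}\|^2\lesssim\rho^2\Big\{\min_v\|\theta_v-\theta_0\|^2+\frac{\log(2M)}{n}\Big\}.
\]
If the library contains $\Theta(\widehat F)$, the minimum is $\lesssim\rho^2$.
\end{corollary}

Thus, up to the cost of selection, the usual order $\rho^4$ is retained when the hazards are well
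estimated. When they are not, a good candidate for the effects still makes the bias small.

\begin{theorem}[Local polynomial learner]\label{thm:local}
Suppose each coordinate of $\theta_0(t,\cdot)$ is $\gamma$-smooth with radius $B$ for every
$t\le\tau$. Then
\[
E\,|\widehat\theta_h-\theta_0(\cdot,x_0)|_\infty^2\lesssim h^{2\gamma}+\frac1{nh^d}+\sup_{x\in N_h}r(x)^2 .
\]
\end{theorem}

Both theorems involve all four curves, even if only one is of interest. Our main result shows that
this is unavoidable. Fix known $\pi$ and $G$. For a linear subspace $\V\subset\R^4$, let
$\mathcal P(\V)$ be the set of laws with these $\pi$ and $G$ that satisfy our assumptions, including
the bounds on the covariate density, and for which $\ell^\top\theta_0(t,\cdot)$ is $\gamma$-smooth
with radius $B\sum_i|\ell_i|$ for every $\ell\in\V$ and $t\le\tau$.

\begin{theorem}[All together or not at all]\label{thm:dichotomy}
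Let $\gamma>0$, let $\ell\in\V$ be a separable contrast, and let
\[
\mathcal R_n=\inf_{\widehat\mu}\sup_{P\in\mathcal P(\V)}E_P\{\widehat\mu-\ell^\top\theta_0(\tau,x_0)\}^2,
\]
where the infimum is over all estimators based on $n$ observations.

(i) If $\V=\R^4$, then $\mathcal R_n$ is of exact order $n^{-2\gamma/(2\gamma+d)}$.

(ii) If $\V\ne\R^4$, then $\inf_n\mathcal R_n>0$. This remains true if every contrast in $\V$ is
known to be constant in $x$.
\end{theorem}

Part (ii) applies to a balanced trial without censoring. For example, suppose the direct and
indirect effects on cause 1 and the total effect on cause 2 are all known to be homogeneous. The
direct effect on cause 1 still has no uniformly consistent estimator. Total effects behave
differently: regressing $\phi_j^1-\phi_j^0$ on $X$ requires smoothness of $\psi_j$ alone.

\begin{remark}[What simple effects imply about hazards]
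By \eqref{eq:ode}, the effect curves determine $\dd\Lambda_j$ wherever $g_j\ne0$. Exact simplicity
of all four curves is therefore a real restriction. But this inversion differentiates in time and
divides by an effect, so it gives no uniform control of the hazards. The null hypothesis leaves the
common hazards of the two arms arbitrary. Effects that begin after a delay leave the earlier hazards
arbitrary, and the incidence functions can then be irregular in $x$ at all positive times.
Theorem~\ref{thm:oracle} requires no exact structure at all.
\end{remark}

\section{Application to omitted common causes}

Dismissibility generally fails if a common cause of the two events is left out of the covariates
(Stensrud et al., 2022). Work within one stratum of the measured covariates, and let $X$ now denote
the omitted variable. If treatment and censoring do not depend on $X$, the analyst identifies
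$\bar F=E\,F(\cdot\mid X)$ and reports $\Theta(\bar F)$. The true effect in the stratum is
$\bar\theta=E\,\theta_0(\cdot,X)$. Put
\[
\varepsilon=\operatorname*{ess\,sup}|\theta_0(\cdot,X)-\bar\theta|_\infty,\qquad
L=-\log\bar S^0(\tau)-\log\bar S^1(\tau),
\]
where $\bar S^a=1-\bar F_+^a$.

\begin{theorem}[Confounding requires effect modification]\label{thm:omitted}
We have
\[
|\Theta(\bar F)-\bar\theta|_\infty\le9\,\varepsilon L .
\]
Conversely, for every $L>0$ there is an example with binary $X$, $S^a(\tau\mid x)=e^{-L/2}$ for all
$a$ and $x$, and $\varepsilon>0$, in which the left side is at least $\varepsilon L/250$.
\end{theorem}

The bound does not depend on $c$ or on how strongly $X$ predicts either event. An omitted variable
that modifies none of the four effects causes no bias. This contrasts with ordinary confounding of
treatment, which can bias a perfectly homogeneous effect. Like any sensitivity parameter,
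$\varepsilon$ must be supplied from subject-matter knowledge.

\begin{remark}[The leading constant in Theorem~\ref{thm:oracle}]\label{rem:constant}
Oracle inequalities for ordinary cross-validation have leading constants close to one. Here that is
impossible in general. For $c=e^{-L/2}$ with $L>250$, any selector satisfying an inequality of the
form in Theorem~\ref{thm:oracle} has leading constant at least $(L/250-1)^2$. The proof follows that
of Theorem~\ref{thm:omitted}.
\end{remark}

\section{Discussion}

Separable effects are nonlinear in the outcome distribution, but jointly they solve an equation that
is linear in it. As a result, the full decomposition can be learned with the same nuisance remainder
as a total effect. Within a decomposition, no smaller linear family containing a separable effect
has this property. An analyst interested in one cause therefore has a statistical reason to model
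the effects on the competing cause as well.

Several questions remain. The constants in Theorems~\ref{thm:cut}--\ref{thm:local} grow rapidly as
$c$ decreases. For the selector our constant is exponential in $1/c$, far above the lower bound in
Remark~\ref{rem:constant}. We have not studied finite-sample performance or confidence bands. We
also treat only two causes and baseline covariates. It would be useful to know which families of
effects can be learned on their own when the events have time-varying common causes.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Lemma~\ref{lem:linear}}

If $e$ is continuous, has bounded variation and vanishes at $0$, integration by parts gives
\begin{equation}\label{eq:parts}
(\D_He)_{2+j}(t)=\int_0^t(1-H_+^{a_j})\dd e_{2+j}+\int_0^tg_j(e)\dd H_j^{a_j}.
\end{equation}
Part (i) follows from \eqref{eq:ode}, \eqref{eq:parts} and the definition of $\psi_j$.

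For (ii) we use a standard Volterra bound; compare Gill and Johansen (1990). Consider
\begin{equation}\label{eq:volterra}
\Sigma(t)y(t)+\int_0^t\dd\Gamma(s)\,y(s-)=f(t).
\end{equation}
Here $\Sigma$ is a c\`adl\`ag matrix function whose inverse has operator norm at most $\kappa$, and
$\Gamma$ is a matrix-valued measure of total variation at most $\nu$. The $k$th power of the operator
$y\mapsto\Sigma^{-1}\int_0^\cdot\dd\Gamma(s)\,y(s-)$ is an integral over $s_1<\dots<s_k$, so its norm
is at most $(\kappa\nu)^k/k!$. By the Neumann series, \eqref{eq:volterra} has a unique c\`adl\`ag
solution for each c\`adl\`ag $f$, and
\begin{equation}\label{eq:gronwall}
|y|_\infty\le\kappa e^{\kappa\nu}|f|_\infty .
\end{equation}
For $\D_F$ we take $\Sigma=\mathrm{diag}(1,1,S^1,S^0)$, $\kappa=1/c$ and $\nu=8$.

For (iii), the three terms defining $(\D_He)_{2+j}$ contribute at most $2$, $2$ and $3$ times
$|H-H'|_\TV|e|_\infty$. For the second bound use \eqref{eq:parts}. Its first integral changes by at
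most $2B|H-H'|_\infty$. After an integration by parts, its second changes by at most
$6B|H-H'|_\infty$. The first two coordinates of $R$ change by at most $2|H-H'|_\infty$. \qed

Since $\D_0$ is the identity, (iii) also gives $|\D_He|_\infty\le(1+7|H|_\TV)|e|_\infty$. The same
integrations by parts and Fubini's theorem show that, for a fixed curve $e$, expectations over a
random array of uniformly bounded variation pass inside $R(\cdot,e)$. We use both facts below.

\section{Proof of Theorem~\ref{thm:cut}}

Given $X$, the operator $\D_{\widehat F}^{-1}$ is nonrandom. By its Neumann series and Fubini's
theorem, it commutes with conditional expectation. As $R^a$ involves only the entries of arm $a$,
\[
\mathrm{Bias}=\widetilde\theta-\theta_0-\D_{\widehat F}^{-1}R(\bar Y,\widetilde\theta).
\]
Lemma~\ref{lem:linear}(i) gives $R(F,\widetilde\theta)=\D_F(\widetilde\theta-\theta_0)$, so
\[
\mathrm{Bias}=\D_{\widehat F}^{-1}\Big[(\D_{\widehat F}-\D_F)(\widetilde\theta-\theta_0)
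-\{R(\bar Y,\widetilde\theta)-R(F,\widetilde\theta)\}\Big].
\]
Now apply Lemma~\ref{lem:linear}(ii) and (iii). \qed

\section{Proofs of Lemma~\ref{lem:witness}, Theorem~\ref{thm:oracle} and Corollary~\ref{cor:bias}}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Assume $e\ne0$. If $i_k\le2$, the $k$th term of $W_e\D_Fe$ equals $|e|_\infty$. Otherwise use
$S^a\ge c$ and $|g_j(e)|\le3|e|$. In either case that term is at least
\[
c\,|e|_\infty-4\int_0^\tau2^k|e(s)|\,I(s\le t_k)\dd(F_+^0+F_+^1)(s).
\]
By the definition of $t_k$, the inequality $s\le t_k$ implies $2^k|e(s)|\le|e|_\infty$. Summing a
geometric series therefore gives
\[
\sum_k2^k|e(s)|\,I(s\le t_k)\le2|e|_\infty\qquad\text{for every }s .
\]
The measure $\dd(F_+^0+F_+^1)$ has mass at most $2$. Hence
$W_e\D_Fe\ge(mc-16)|e|_\infty\ge|e|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $o$ minimize $\|\theta_v-\theta_0\|$ over the library. Fix $v$, and put $e=\theta_v-\theta_o$ and
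$\vartheta=(\theta_v+\theta_o)/2$. Then $\vartheta$ is a candidate and
$\vartheta-\theta_0=e/2+(\theta_o-\theta_0)$. By Lemma~\ref{lem:linear}(i),
\[
E\{R(\phi,\vartheta)\mid X\}=\tfrac12\D_Fe+\D_F(\theta_o-\theta_0)
+\{R(\bar\phi,\vartheta)-R(F,\vartheta)\}.
\]
The functional $W_e$ depends only on $X$. Lemmas~\ref{lem:linear}(iii) and~\ref{lem:witness} give,
for some $c_1\lesssim1$,
\begin{align*}
E(U_{vo}\mid X)&\ge\tfrac12|e|_\infty^2-c_1|e|_\infty\big(|\theta_o-\theta_0|_\infty+r\big)\\
&\ge\tfrac14|e|_\infty^2-2c_1^2\big(|\theta_o-\theta_0|_\infty^2+r^2\big).
\end{align*}
Also $|U_{vo}|\lesssim|e|_\infty\le2B$, so $EU_{vo}^2\lesssim\|e\|^2$. By Bernstein's inequality and a
union bound, there is $c_2\lesssim1$ such that for each $z>0$, with probability at least $1-e^{-z}$,
\[
P_nU_{vo}\ge\tfrac18\|\theta_v-\theta_o\|^2-\Xi\quad\text{for all }v,\qquad
\Xi=c_2\Big\{\|\theta_o-\theta_0\|^2+Er^2+\frac{z+\log M}{n}\Big\}.
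\]
Since $U_{ow}=-U_{wo}$, on this event $\max_wP_nU_{ow}\le\Xi$. By the choice of $\widehat v$,
\[
\tfrac18\|\theta_{\widehat v}-\theta_o\|^2-\Xi\le P_nU_{\widehat vo}\le\max_wP_nU_{\widehat vw}
\le\max_wP_nU_{ow}\le\Xi .
\]
Thus $\|\theta_{\widehat v}-\theta_0\|^2\le32\,\Xi+2\|\theta_o-\theta_0\|^2$. Integrating the tail bound
over $z$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Here $r=r_C=0$, so the display follows from Theorems~\ref{thm:cut} and~\ref{thm:oracle}. For the last
claim, Lemma~\ref{lem:linear} gives
\[
\Theta(\widehat F)-\theta_0=\D_F^{-1}\big[R\{F,\Theta(\widehat F)\}-R\{\widehat F,\Theta(\widehat F)\}\big],
\]
and the right side has supremum norm $\lesssim|\widehat F-F|_\infty\le\rho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}

If $f(t;O)$ is a right-continuous process with $|f(0)|+|f|_\TV\lesssim1$, then
\begin{equation}\label{eq:maximal}
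E\sup_t|(P_n-P)\{K_hf(t)\}|^2\lesssim(nh^d)^{-1}.
\end{equation}
To see this, use the Jordan decomposition to reduce to $f$ nondecreasing in $t$. The functions
$K_hf(t)$ then have nested subgraphs. They form a VC-subgraph class of index at most two, with
envelope a constant multiple of $K_h$. For such a class the expected squared supremum is at most a
universal constant times the second moment of the envelope divided by $n$ (van der Vaart and
Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Put $r_h=\sup_{N_h}r$. Because of clipping, we may assume $r_h\le c/4$. Then
$1-\bar\phi_+^a\ge c/2$ on $N_h$. By the lower bound on the covariate density, the expectations of
the matrices \eqref{eq:gram} have eigenvalues bounded below by a positive constant, uniformly in $t$
and $h$. By \eqref{eq:maximal} and Markov's inequality there is an event $\mathcal E$, with
$P(\mathcal E^c)\lesssim(nh^d)^{-1}$, on which the empirical matrices satisfy half that lower bound
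and $P_nK_h\lesssim1$. On $\mathcal E$, equation \eqref{eq:local} has the form \eqref{eq:volterra}
with $\kappa\lesssim1$. Since $|\phi|_\TV\lesssim1$, it also has $\nu\lesssim P_nK_h\lesssim1$.

Let $\beta^0(t)b$ be the projection of $\theta_0(t,\cdot)$ onto the polynomials of degree less than
$\gamma$ in $L^2(N_h,\dd x)$. The function $\beta^0$ is continuous by dominated convergence. The
projection reproduces Taylor polynomials, and by scaling its supremum-norm operator bound does not
depend on $h$. Hence $|\beta^0b-\theta_0|_\infty\lesssim h^\gamma$ on $N_h$. Applying
\eqref{eq:gronwall} to $\widehat\beta-\beta^0$ gives, on $\mathcal E$,
\begin{align*}
|\widehat\beta-\beta^0|_\infty&\lesssim|P_n\{K_hR(\phi,\beta^0b)b^\top\}|_\infty\\
&\le|P_n\{K_hR(\phi,\theta_0)b^\top\}|_\infty+|P_n[K_h\{\D_\phi(\beta^0b-\theta_0)\}b^\top]|_\infty .
\end{align*}
The last term is $\lesssim h^\gamma$. The process $R(\phi,\theta_0)$ has variation $\lesssim1$. Its
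conditional mean is $R(\bar\phi,\theta_0)-R(F,\theta_0)$, which is $\lesssim r_h$ on $N_h$. By
\eqref{eq:maximal}, the first term thus has second moment $\lesssim(nh^d)^{-1}+r_h^2$. Clipping cannot
increase the error, and the error is at most $2$ on $\mathcal E^c$. \qed

\section{Proof of Theorem~\ref{thm:dichotomy}}

\subsection{Part (i)}

The upper bound is Theorem~\ref{thm:local} with $(\widehat G,\widehat\pi)=(G,\pi)$, $\widehat F=0$ and
$h=n^{-1/(2\gamma+d)}$.

For the lower bound take four time-constant hazards. The target is an entire function of them. It
equals $\sum_w(u_1^wF_1^w+u_2^wF_2^w)(\tau)$ over $w\in\{0,1,*\}$, with coefficients not all zero. If
$(y_1,y_2)$ are the two hazards under $w$, the Taylor coefficients of $y_1y_2$ and $y_1^2y_2$ are
$-(u_1^w+u_2^w)\tau^2/2$ and $(2u_1^w+u_2^w)\tau^3/6$. No other $w$ contributes these monomials, so
the function is not constant. Its gradient is therefore nonzero at some positive hazards with
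$S^a(\tau)>c$.

Take $X$ uniform. Perturb these hazards along the gradient by $\eta h^\gamma\chi\{(x-x_0)/h\}$, where
$\chi$ is a smooth compactly supported bump with $\chi(0)=1$. For a small fixed $\eta$ and all small
$h$, both laws lie in $\mathcal P(\R^4)$ by the chain rule. Their targets differ by order $h^\gamma$,
and the Kullback--Leibler divergence of their $n$-fold products is $O(nh^{2\gamma+d})$. With
$h=n^{-1/(2\gamma+d)}$, the two-point bound (Tsybakov, 2009, Theorem 2.2) gives the claim.

\subsection{Two arrays with prescribed effect modification}\label{sec:param}

We first describe how to construct arrays. Put $S_j=S^{a_j}$ and
\[
\sigma_j=S_j-S^*,\qquad\zeta_j=F_j^{a_j}-F_j^* .
\]
Then $(\zeta_1,\zeta_2,\sigma_1,\sigma_2)=(\iota_1,-\iota_2,-g_1,g_2)$ is an invertible linear
transformation of $\Theta(F)$. Conversely, take positive continuous functions $\lambda_j$ and $C^1$
functions $\sigma_j$ with $\sigma_j(0)=0$. Define
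\[
S^*=\exp\Big\{-\int_0^\cdot(\lambda_1+\lambda_2)\Big\},\qquad S_j=S^*+\sigma_j .
\]
In arm $a_j$, give cause $j$ the hazard $\lambda_j$ and the other cause the hazard
$-(\log S_j)'-\lambda_j$. If $S_j\ge c$ and these hazards are nonnegative, we obtain a proper array
with the prescribed $\sigma_j$ and with $\zeta_j'=\sigma_j\lambda_j$.

\begin{lemma}\label{lem:pair}
Let $\xi\in\R^4$ be nonzero and let $\ell$ be a separable contrast. There are proper arrays $F^+$ and
$F^-$ such that $\Theta(F^+)(t)-\Theta(F^-)(t)$ is a multiple of $\xi$ for every $t$, and
\begin{equation}\label{eq:gap}
\ell^\top\Big\{\Theta\Big(\frac{F^++F^-}2\Big)-\frac{\Theta(F^+)+\Theta(F^-)}2\Big\}(\tau)\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\xi$ as $(p_1,p_2,q_1,q_2)$ in the coordinates $(\zeta_1,\zeta_2,\sigma_1,\sigma_2)$, and put
$(w_1,w_2)=(-\ell_3,\ell_4)\ne0$.

\emph{A base point.} Choose constants $\lambda_1,\lambda_2>0$, with sum $\lambda$, such that
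$e^{-\lambda\tau}>c$ and $\bar w=(w_1\lambda_1+w_2\lambda_2)/\lambda\ne0$. Choose distinct
$\alpha_j\in(\lambda_j,\lambda)$ such that
\begin{equation}\label{eq:generic}
\alpha_jp_j+\lambda_jq_j\ne0\qquad\text{whenever }(p_j,q_j)\ne0 .
\end{equation}
Let $S_j(t)=e^{-\alpha_jt}$. Then $\sigma_j(t)=e^{-\alpha_jt}-e^{-\lambda t}>0$ for $t>0$, and all four
hazards are positive constants.

\emph{The perturbation.} For $\chi\in C_c^\infty(0,\tau)$ and small $\eta$, put
\[
\sigma_j^\eta=\sigma_j+\eta q_j\chi,\qquad
\lambda_j^\eta=\frac{\sigma_j\lambda_j+\eta p_j\chi'}{\sigma_j+\eta q_j\chi},
\]
with $\lambda_j^\eta=\lambda_j$ off the support of $\chi$. The four resulting hazards converge
uniformly to those of the base point as $\eta\to0$. So for small $|\eta|$ they define a proper array
$F^\eta$. It has $\zeta_j^\eta=\zeta_j+\eta p_j\chi$, so its effect vector is exactly that of the base
point plus $\eta\chi\xi$. We take $F^\pm=F^{\pm\eta}$.

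\emph{The second-order term.} Let $\langle\cdot\rangle$ denote the average over the two signs. The
incidences in the two arms average exactly. Hence the left side of \eqref{eq:gap} is the difference
between the values of $w_1F_1^*(\tau)+w_2F_2^*(\tau)$ computed from the hazards
\[
\langle S_j\lambda_j\rangle/\langle S_j\rangle\qquad\text{and}\qquad
\langle S^*\lambda_j\rangle/\langle S^*\rangle .
\]
With a dot for the derivative in $\eta$ at zero,
\[
\dot\lambda_j=\frac{p_j\chi'-\lambda_jq_j\chi}{\sigma_j},\qquad
\dot\Lambda=\int_0^\cdot(\dot\lambda_1+\dot\lambda_2),\qquad
\dot S^*=-S^*\dot\Lambda,\qquad\dot S_j=\dot S^*+q_j\chi .
\]
Both hazards are $\lambda_j+O(\eta^2)$. Uniformly in time, their difference is
\[
\eta^2\dot\lambda_j\Big(\frac{\dot S_j}{S_j}-\frac{\dot S^*}{S^*}\Big)+o(\eta^2)
=\eta^2\dot\lambda_j\,\frac{q_j\chi+\sigma_j\dot\Lambda}{S_j}+o(\eta^2).
\]
The functional $w_1F_1^*(\tau)+w_2F_2^*(\tau)$ is Fr\'echet differentiable in the hazards. At the base
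point its derivative in the $j$th hazard has kernel
\[
k_j(t)=w_jS^*(t)-\sum_iw_i\{F_i^*(\tau)-F_i^*(t)\}=(w_j-\bar w)e^{-\lambda t}+\bar we^{-\lambda\tau}.
\]
So the left side of \eqref{eq:gap} equals $\eta^2Q(\chi)+o(\eta^2)$, where
\[
Q(\chi)=\sum_j\int_0^\tau k_j\,\dot\lambda_j\,\frac{q_j\chi+\sigma_j\dot\Lambda}{S_j}\dd t .
\]

\emph{The form $Q$ is not zero.} Take $\chi_1$ supported in $(0,\tau/2)$ and $\chi_2$ supported in
$(\tau/2,\tau)$. The only cross term in $Q(\chi_1+\chi_2)$ pairs $\dot\Lambda$ computed from $\chi_1$
with $\dot\lambda_j$ computed from $\chi_2$. Integration by parts gives
\begin{equation}\label{eq:cross}
Q(\chi_1+\chi_2)-Q(\chi_1)-Q(\chi_2)=\Big(\int\chi_1f_1\Big)\Big(\int\chi_2f_2\Big),
\end{equation}
where
\[
f_1=\sum_j\Big(p_j\frac{\mathrm d}{\mathrm dt}+\lambda_jq_j\Big)\frac1{\sigma_j},\qquad
f_2=\sum_j\Big(p_j\frac{\mathrm d}{\mathrm dt}+\lambda_jq_j\Big)\frac{k_j}{S_j}.
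\]
These formulas define real analytic functions on $(0,\infty)$. If $(p_j,q_j)=0$, the $j$th summands
vanish identically. Otherwise, as $t\to\infty$, they are asymptotic to
\[
(\alpha_jp_j+\lambda_jq_j)e^{\alpha_jt}\qquad\text{and}\qquad
\bar we^{-\lambda\tau}(\alpha_jp_j+\lambda_jq_j)e^{\alpha_jt},
\]
respectively. Since $\xi\ne0$, $\alpha_1\ne\alpha_2$ and \eqref{eq:generic} holds, neither $f_1$ nor
$f_2$ is identically zero. By analyticity, neither vanishes on an interval. We can thus choose
$\chi_1,\chi_2$ so that \eqref{eq:cross} is nonzero. Then $Q(\chi)\ne0$ for one of $\chi_1$, $\chi_2$
and $\chi_1+\chi_2$. A sufficiently small $\eta>0$ gives \eqref{eq:gap}.
\end{proof}

\subsection{Part (ii)}\label{sec:cells}

Choose $\xi\ne0$ orthogonal to $\V$, and take $F^\pm$ from Lemma~\ref{lem:pair}. We mix them at a fine
scale, in the manner of Robins and Ritov (1997). Let $X$ be uniform and divide $[0,1]^d$ into $N^d$
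equal cubes. Assign to each cube the array $F^+$ or $F^-$ by independent fair signs. For every
assignment, each contrast in $\V$ is constant in $x$. The law therefore lies in $\mathcal P(\V)$, and
the target has a value $\mu_0$ that depends on neither the assignment nor $N$.

The law with the array $(F^++F^-)/2$ at every $x$ also has constant effects and lies in
$\mathcal P(\V)$. By \eqref{eq:gap}, its target is some $\mu_1\ne\mu_0$.

Given $(X,A)$, the distribution of $(\widetilde T,\widetilde J)$ is affine in $F$. If the $n$
covariates fall in distinct cubes, their signs are independent. The sign-averaged law of the sample
then agrees with its law under the pooled array. The two laws are thus within total variation
$n^2/N^d$.

Any estimator can be clipped to the interval between $\mu_0$ and $\mu_1$ without increasing its error
under these laws. Also $(\widehat\mu-\mu_0)^2+(\widehat\mu-\mu_1)^2\ge(\mu_0-\mu_1)^2/2$. Letting
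$N\to\infty$ gives $\mathcal R_n\ge(\mu_0-\mu_1)^2/4$ for every $n$. \qed

\section{Proofs of Theorem~\ref{thm:omitted} and Remark~\ref{rem:constant}}

\emph{Upper bound.} Put $\Delta=\Theta(\bar F)-\bar\theta$ and $e=\theta_0(\cdot,X)-\bar\theta$. Total
effects average exactly, so $\Delta_1=\Delta_2=0$. Since $R(\bar F,\bar\theta)=E\,R(F,\bar\theta)$,
Lemma~\ref{lem:linear}(i) gives
\[
\D_{\bar F}\Delta=E(\D_Fe).
\]
Let $\bar S_j=\bar S^{a_j}$, $\dd\bar\Lambda_j=\dd\bar F_j^{a_j}/\bar S_j$ and
$L_j=-\log\bar S_j(\tau)$, so that $L=L_1+L_2$. By \eqref{eq:parts},
\begin{equation}\label{eq:biasode}
\dd\Delta_{2+j}+(\Delta_{2+j}-\Delta_{2+\jb})\dd\bar\Lambda_j=\dd\Omega_j,\qquad
\dd\Omega_j=\frac{\dd\,E(\D_Fe)_{2+j}}{\bar S_j}.
\end{equation}
Fix $t$, write $\bar\Lambda=\bar\Lambda_1+\bar\Lambda_2$, and for $s\le t$ put
\[
k(s)=1-\int_s^t\exp\{\bar\Lambda(s)-\bar\Lambda(u)\}\dd\bar\Lambda_1(u).
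\]
Then $0\le k\le1$, $k(t)=1$ and $\dd k=k\dd\bar\Lambda_1-(1-k)\dd\bar\Lambda_2$. In particular $k$ has
variation at most $L$. Differentiating $k\Delta_3+(1-k)\Delta_4$ and using \eqref{eq:biasode} gives
\begin{equation}\label{eq:biasrep}
\Delta_3(t)=\int_0^tk\dd\Omega_1+\int_0^t(1-k)\dd\Omega_2 .
\end{equation}

Let $m_j=E(S^{a_j}e_{2+j})/\bar S_j$, so that $m_j(0)=0$ and $|m_j|\le\varepsilon$. As $Ee=0$, we also
have $\bar S_jm_j=-E(F_+^{a_j}e_{2+j})$. Therefore
\[
|m_j|\le|\bar S_jm_j|+(1-\bar S_j)|m_j|\le2\varepsilon(1-\bar S_j)\le2\varepsilon L_j .
\]
By the definition of $\D_F$, we have $\dd\Omega_j=\dd m_j+\dd V_j$, where
\[
\bar S_j\dd V_j=-m_j\dd\bar F_+^{a_j}+E\{e_{2+j}\dd F_+^{a_j}+g_j(e)\dd F_j^{a_j}\}.
\]
Thus $|\dd V_j|\le5\varepsilon\dd\bar F_+^{a_j}/\bar S_j$, and $V_j$ has variation at most
$5\varepsilon L_j$. Integrating the terms in $\dd m_j$ in \eqref{eq:biasrep} by parts,
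\[
|\Delta_3(t)|\le|m_1(t)|+\int_0^t|m_1-m_2|\,|\dd k|+5\varepsilon L\le(2+2+5)\,\varepsilon L .
\]
The bound for $\Delta_4$ follows by symmetry of \eqref{eq:biasode}.

\emph{The example.} Rescale time so that $\tau=1$, and put $\kappa=L/8$ and
$\omega=2\pi\lceil\kappa\rceil$, where $\pi$ now denotes the usual constant. Let $X=\pm$ with equal
probabilities. In the construction of Section~\ref{sec:param}, take
\[
\lambda_1^\pm=\kappa(2\pm\sin\omega t),\qquad\lambda_2^\pm=\kappa(2\mp\sin\omega t\mp\cos\omega t),
\qquad\sigma_1=\eta\chi,\qquad\sigma_2=0,
\]
where $\chi\in C_c^\infty(0,1)$ and $0\le\chi\le1$. Then $S^{*\pm}=\exp(-4\kappa t\pm y)$ with
$y=(\kappa/\omega)\sin\omega t$. For small $\eta>0$ all hazards are positive, and every survival
probability at time $1$ equals $e^{-L/2}$.

The effects are
\[
\iota_2=0,\qquad\psi_1=\iota_1=\eta\int_0^\cdot\chi\lambda_1^\pm,\qquad\psi_2=-\eta\chi-\iota_1 .
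\]
Hence $\varepsilon=\eta\kappa\sup_t|\int_0^t\chi(u)\sin\omega u\dd u|$. Moreover $e_4=0$ and
$g_1(e)=g_2(e)=0$. By \eqref{eq:parts}, $\Omega_2=0$ and
\[
\dd\Omega_1=\eta\kappa\,\chi(t)\sin(\omega t)\tanh(y)\{1+O(\eta)\}\dd t,
\]
which is a nonnegative measure.

The pooled hazards are weighted averages of $\lambda_j^\pm$. The first is at most $3\kappa$ and the
second is at least $\kappa/2$, so $k\ge1/7$. Since $|y|\le1/(2\pi)$, we have $|\tanh y|\ge0.99|y|$.
Use \eqref{eq:biasrep} at $t=1$, let $\eta\to0$, and then let $\chi\to1$ in $L^1$. This gives
\[
\liminf\frac{\Delta_3(1)}{\varepsilon}\ge\frac{0.99\,\kappa^2/(14\,\omega)}{2\kappa/\omega}
=\frac{0.99\,L}{224}>\frac L{250},
\]
which proves the theorem. \qed

\emph{Proof of Remark~\ref{rem:constant}.} Take known $\pi$ and $G$, the example above, and the library
consisting of the two constant candidates $\bar\theta$ and $\Theta(\bar F)$. If the array is $\bar F$
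at every $x$, the second candidate is exact. A selector with an oracle inequality must then choose it
with probability tending to one. By the argument of Section~\ref{sec:cells} with $N^d\ge n^3$, it does
the same along some sequence of laws that assign the two arrays of the example to small cubes. Under
those laws $\bar\theta$ has error $\varepsilon$, while $\Theta(\bar F)$ has error at least
$(L/250-1)\varepsilon$. Letting $n\to\infty$ gives the claim. \qed

\end{document}
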